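\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\BX}{\mathbf X}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\sa}{\mathsf a}
\newcommand{\sbb}{\mathsf b}
\newcommand{\so}{\mathsf o}
\newcommand{\sw}{\mathsf w}
\newcommand{\sy}{\mathsf y}
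\newcommand{\sz}{\mathsf z}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{A Sharp Discounting Criterion for Periodic Equilibria of Time-inconsistent Risk-sensitive Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies deterministic Markov equilibria of time-homogeneous risk-sensitive Markov decision processes on long and infinite horizons. There are countably many states, of which finitely many offer a finite choice of actions. The cost incurred $k$ steps ahead is $O(\delta_k)$, where $\delta$ is nonincreasing and $\delta_k=O(k^{-p})$ for some $p>1$. We show that generic periodicity of equilibria is governed by the series $\sum_k k^{-2}\log(1/\delta_k)$. If it diverges, then for almost every immediate cost there are finitely many infinite-horizon equilibria and all are periodic. If it converges, then for each risk parameter $\e\in(0,\infty]$ there is such a model with no eventually periodic equilibrium, for almost every immediate cost in an open set. In the divergent case, under a large deviation assumption and for almost every immediate cost, the $\e$-equilibria with small $\e$ are exact equilibria of the limit problem ($\e\to0^+$) for all horizons at once. A finite model with stretched-exponential decay shows that this can fail otherwise.
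\end{abstract}

\section{Introduction}

In a risk-sensitive Markov decision process (MDP), a random total cost $\mathcal J$ is evaluated by $\e\log\mathbb E\exp(\e^{-1}\mathcal J)$; see \cite{HM}. Discounting makes this criterion time-inconsistent, even when the discounting is exponential. Following Strotz \cite{Strotz}, one treats the decision makers at different dates as different players and looks for an equilibrium. Mei \cite{Mei} constructed equilibria by a backward recursion for countable state spaces. For transition laws that obey a large deviation principle, he proved that they converge along subsequences, as $\e\to0^+$, to equilibria of a min-max problem. The horizon is fixed in those results. They leave open what the recursion produces when it runs for a long time, and whether the limit problem still describes the $\e$-problem then.

In classical discounted dynamic programming, a deterministic stationary policy is optimal. For the precommitted risk-sensitive problem there are results on ultimate stationarity \cite{Jaq,BPS}. For equilibria, deterministic stationary solutions need not exist, and the general existence theorems use randomization \cite{JN,BHWZ,CW}. Deterministic \emph{time-dependent} equilibria do exist in the setting below, but such a strategy can be run by a finite clock only if it is eventually periodic. In general-sum Markov games, Zinkevich, Greenwald and Littman \cite{ZGL} observed numerically that value iteration nearly always ends in a cycle. We ask for which discount functions this is the typical behavior of a time-inconsistent MDP.

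\smallskip
Let $\BX$ be a countable state space and $U(x)$ the set of actions at $x$.

\smallskip
{\bf Assumption (A).} Each $U(x)$ is finite and nonempty. The set $\BX_0=\{x:|U(x)|\ge2\}$ of \emph{decision states} is finite.

\smallskip
The set $\cD=\prod_xU(x)$ of decision rules is then finite. A \emph{strategy} is a word $\pi=d_1d_2\cdots$ over $\cD$ of length (horizon) $T\in\{0,1,\dots,\infty\}$. Write $\Pi$ for the set of all strategies and $\sigma$ for the map that deletes the first rule. Given transition probabilities $q^\e(z;x,u)$, or a rate function $I(z;x,u)\in[0,\infty]$ with $\inf_zI(z;x,u)=0$, define for bounded $h$
\[
\Lambda^\e(x,u;h)=
\begin{cases}
\sup_z[h(z)-I(z;x,u)],&\e=0,\\
\e\log\sum_ze^{h(z)/\e}q^\e(z;x,u),&0<\e<\infty,\\
\sum_zh(z)q^\infty(z;x,u),&\e=\infty.
\end{cases}
\]
Thus $\e=0$ is the small-noise limit and $\e=\infty$ is the risk-neutral case. Each player assigns the bounded cost $f_k(x,u)$ to a state and action that occur $k$ steps ahead, and the bounded cost $g_k(x)$ to a terminal state that occurs $k$ steps ahead.

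\smallskip
{\bf Assumption (B).} $\|f_k\|+\|g_k\|=O(\delta_k)$ in the supremum norm, where $\delta$ is a \emph{discount envelope}: $1\ge\delta_1\ge\delta_2\ge\dots>0$ and $\delta_k=O(k^{-p})$ for some $p>1$.

\smallskip
For finite strategies put $\Theta^\e_k(x;\emptyset)=g_k(x)$ and
\begin{equation}\label{rec}
\Theta^\e_k(x;d\pi)=f_k(x,d(x))+\Lambda^\e\big(x,d(x);\Theta^\e_{k+1}(\cdot;\pi)\big).
\end{equation}
For infinite strategies take the limit along truncations (see Lemma \ref{memory}). The cost functional is $J^\e=\Theta^\e_0$. For $0<\e<\infty$ and finite $T$,
\[
J^\e(x;\pi)=\e\log\mathbb E^{\e,\pi}_x\exp\Big[\e^{-1}\Big(\sum_{t=1}^{T}f_{t-1}(X_t,d_t(X_t))+g_T(X_{T+1})\Big)\Big].
\]
This is the time-homogeneous case of the functional in \cite{Mei}.

\begin{definition}
A strategy $\pi=d_1d_2\cdots$ is an \emph{$\e$-equilibrium} if each $d_t$ is a best reply to $\sigma^t\pi$, that is,
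\[
J^\e(x;d_t\,\sigma^t\pi)\le J^\e(x;d\,\sigma^t\pi)\qquad\text{for all }x\in\BX,\ d\in\cD.
\]
An infinite strategy is \emph{periodic} if $\sigma^P\pi=\pi$ for some $P\ge1$, and \emph{eventually periodic} if some $\sigma^t\pi$ is periodic.
\end{definition}

The \emph{immediate cost} is the finite-dimensional vector $\theta=(f_0(x,u))_{x\in\BX_0,\,u\in U(x)}$. ``Almost every $\theta$'' refers to Lebesgue measure, with all other data fixed. Put
\[
S(\delta)=\sum_{k\ge1}\frac{\log(1/\delta_k)}{k^2}.
\]
For models satisfying (A) and (B) we prove the following.

\begin{enumerate}
\item If $S(\delta)=\infty$, then for each $\e\in[0,\infty]$ and almost every $\theta$ there are finitely many infinite-horizon equilibria and all are periodic. Every finite-horizon equilibrium follows one of them until a bounded number of steps before the horizon (Theorem \ref{periodic}).
\item If $S(\delta)<\infty$, then for each $\e\in(0,\infty]$ there is a countable model with \emph{no} eventually periodic equilibrium, for almost every $\theta$ in an open set (Theorem \ref{aperiodic}). Its future costs have the product form $\delta'_kc(x,u)$, where $\delta'=O(\delta)$ is strictly decreasing.
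\item If $S(\delta)=\infty$ and the large deviation assumption (C) of Section \ref{sec:con} holds, then for almost every $\theta$ and all small $\e$, every $\e$-equilibrium of every horizon is a $0$-equilibrium (Theorem \ref{uniform}). This fails, for almost every $\theta$ in an open set, in a finite model whose costs are $O(e^{-k^\alpha})$ for all $\alpha<1/3$ (Theorem \ref{nonuniform}).
\end{enumerate}

For example, $\delta_k=e^{-k/\log(k+2)}$ is on the periodic side. Summable hyperbolic envelopes and $e^{-k^\alpha}$ with $0<\alpha<1$ are on the other side.

The series arises as follows. A player can react to what happens $n$ steps ahead only if she is indifferent up to an error of about $\delta_n$. For this to happen at a typical $\theta$, the next $n$ decision rules must encode about $\log(1/\delta_n)$ digits of $\theta$. Storing these digits occupies a fraction of time of order $n^{-1}\log(1/\delta_n)$. There is room for all the scales $n=2^j$ exactly when $S(\delta)<\infty$.

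The closest results we know concern piecewise contractions. Their typical asymptotic periodicity was proved for families of interval maps in \cite{NPR,Gai}, and under various hypotheses in higher dimension in \cite{JL,GP}. Contraction corresponds to exponential decay of $\delta$, so the threshold lies outside that theory. We borrow from it the principle that an attractor which avoids the discontinuities is periodic \cite{CGMU}, and the idea of counting itineraries. Counting words through those with several extensions is standard in symbolic dynamics \cite{Cas}. Our counterexamples use Toeplitz sequences \cite{JK}, conversion of a number to binary by successive approximation, and a self-organizing hierarchy in the spirit of \cite{Gacs}. The series $S(\delta)$ is familiar from quasi-analyticity \cite{Ing}, and a condition of this type forces periodicity of integer-valued stationary processes in \cite{BKS}. The proofs below do not rely on any of these results.

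Section \ref{sec:pre} contains preliminary lemmas. Sections \ref{sec:per} and \ref{sec:ape} treat the divergent and the convergent case. Section \ref{sec:con} studies the limit $\e\to0^+$. Examples are given in Section \ref{sec:exp}, and Section \ref{sec:rem} lists what remains open.

\section{Preliminary Results}\label{sec:pre}

\subsection{Gaps and Their Memory}

For $x\in\BX_0$ and distinct $u,u'\in U(x)$, define the \emph{gap}
\begin{equation}\label{gap}
G_{x,u,u'}(\pi)=\theta(x,u)-\theta(x,u')+\Lambda^\e(x,u;\Theta^\e_1(\cdot;\pi))-\Lambda^\e(x,u';\Theta^\e_1(\cdot;\pi)).
\end{equation}
There are finitely many gaps, and $\Theta^\e_1$ does not depend on $\theta$. A rule $d$ is a best reply to $\pi$ if and only if $G_{x,d(x),u}(\pi)\le0$ for all $x\in\BX_0$ and $u\ne d(x)$.

For a function $F$ on $\Pi$, let $\var_nF$ be the supremum of $|F(\pi)-F(\pi')|$ over strategies of length at least $n$ whose first $n$ rules agree.

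\begin{lemma}\label{memory}
Assume {\rm(A)} and {\rm(B)}.

{\rm(1)} The functions $\Theta_k^\e$ are well defined on $\Pi$ and satisfy \eqref{rec}. There are $C,\beta>0$, independent of $\e$ and $\theta$, such that $\var_nF\le C\delta_n^\beta$ whenever $F$ is a gap or $F=J^\e(x;\cdot)$.

{\rm(2)} If $\BX$ is finite, $\e\in(0,\infty]$ and $q^\e>0$ everywhere, then every gap satisfies $\var_nG\le Cr^n$ for some $r\in(0,1)$.
\end{lemma}

\begin{proof}
(1) The map $\Lambda^\e(x,u;\cdot)$ is monotone, commutes with the addition of constants and vanishes at $0$. Hence it is nonexpansive, and $\|\Theta^\e_k(\cdot;\pi)\|\le C\sum_{i\ge k}\delta_i$ for finite $\pi$ and $k\ge1$. If two finite strategies share their first $n\ge1$ rules, then $n$ applications of \eqref{rec} show that their values of $\Theta_k^\e$ differ by at most
\[
2C\sum_{i\ge n}\delta_i\le2C\delta_n^\beta\sum_{i\ge1}\delta_i^{1-\beta}.
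\]
The last sum is finite for $0<\beta<1-1/p$. So truncations converge uniformly, and both \eqref{rec} and the estimate pass to the limit.

(2) Let $\underline q=\min q^\e$, and let $\osc$ denote maximum minus minimum. For $\e<\infty$, the gradient of $\Lambda^\e(x,u;\cdot)$ at $h$ is a probability vector whose $z$th entry is at least $\underline q\,e^{h(z)/\e}/\sum_{z'}e^{h(z')/\e}$. Integrating along a segment gives
\[
\Lambda^\e(x,u;h)-\Lambda^\e(x,u;h')=\sum_zP(z;x,u)(h-h')(z),
\]
where $P$ is stochastic and $P(\cdot;x,u)\ge\underline q\,\nu$ for a probability vector $\nu$ independent of $(x,u)$. This also holds for $\e=\infty$. The oscillation of the left side in $(x,u)$ is therefore at most $(1-\underline q)\osc(h-h')$. Apply this $n$ times in \eqref{rec}.
\end{proof}

\subsection{Regular Immediate Costs}

We give $\Pi$ its usual compact metrizable topology. Finite words are isolated, and $\pi^i$ converges to an infinite word $\pi$ if every prefix of $\pi$ is eventually a prefix of $\pi^i$. The gaps are continuous by Lemma \ref{memory}. Let $\cE$ be the set of infinite-horizon equilibria. Clearly $\sigma\cE\subset\cE$.

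\begin{lemma}\label{closed}
Consider models on the same states and actions that satisfy {\rm(A)} and {\rm(B)}. Suppose that the gaps of the $i$th model converge uniformly on $\Pi$ to those of a limit model. If $\pi^i$ is an equilibrium of the $i$th model and $\pi^i\to\pi$, then $\pi$ is an equilibrium of the limit model. Moreover, $\cE$ is always compact and nonempty.
\end{lemma}

\begin{proof}
Each inequality $G_{x,d_t(x),u}(\sigma^t\pi)\le0$ passes to the limit. In particular $\cE$ is closed. Backward induction gives an equilibrium for each finite horizon, and any accumulation point of these belongs to $\cE$.
\end{proof}

We call $\theta$ \emph{regular} (for the given $\e$) if no gap vanishes at any point of $\cE$. By compactness and Lemma \ref{closed}, the set of irregular $\theta$ is closed.

\begin{lemma}\label{regular}
Assume {\rm(A)} and {\rm(B)}, and let $\theta$ be regular.

{\rm(1)} The set $\cE$ is finite and all its elements are periodic.

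{\rm(2)} There is $N$ such that every equilibrium of finite horizon $T\ge N$ agrees in its first $T-N$ rules with an element of $\cE$.

{\rm(3)} If another model as in Lemma \ref{closed} has gaps sufficiently close to the given ones, uniformly on $\Pi$, then each of its equilibria is an equilibrium of the given model. The two models have the same infinite-horizon equilibria.
\end{lemma}

\begin{proof}
Choose $\zeta>0$ with $|G|\ge2\zeta$ on $\cE$ for all gaps, and then $n$ with $\var_nG<\zeta$. Let $W$ be the set of prefixes of length $n$ of elements of $\cE$. Let $O$ be the open set of strategies that begin with a word of $W$. On the strategies beginning with $w\in W$, each gap has constant sign and modulus greater than $\zeta$. So these strategies have a unique and common best reply $b(w)$, which is unchanged if the gaps are perturbed by at most $\zeta$.

(1) Let $\Psi(w)$ consist of the first $n$ rules of $b(w)w$. Prefixing a best reply to an equilibrium gives an equilibrium, so $\Psi(W)\subset W$. For $\pi\in\cE$, the prefixes $w_t\in W$ of $\sigma^t\pi$ satisfy $w_t=\Psi(w_{t+1})$. Thus $\Psi$ is onto, hence a permutation of $W$, and $w_t=\Psi^{-t}(w_0)$.

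(2) By Lemma \ref{closed} there is $N\ge n$ such that all equilibria of length at least $N$ lie in $O$. Given an equilibrium $\pi$ of length $T\ge N$, take $\pi'\in\cE$ with the same first $n$ rules as $\sigma^{T-N}\pi$. Prefixing best replies $T-N$ times adds the same rules to $\sigma^{T-N}\pi$ and to $\pi'$.

(3) Suppose that the first assertion fails along models whose gaps converge uniformly to the given ones. Passing to tails, we obtain equilibria $\pi^i$ of these models whose first rule is not a best reply to $\sigma\pi^i$ in the given model. A subsequence converges to an equilibrium $\pi$ of the given model. If $\pi$ is finite, then eventually $\pi^i=\pi$. If $\pi$ is infinite, then eventually $\sigma\pi^i\in O$, where the best replies of the two models agree. Both cases are contradictory. Finally, the elements of $\cE$ remain equilibria because all their tails lie in $O$.
\end{proof}

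\section{Periodic Equilibria}\label{sec:per}

It remains to show that almost every $\theta$ is regular. We count the words that occur in equilibria on all dyadic scales. At a typical irregular cost, each gain in the precision of the gaps forces a loss of entropy per step, and only a finite amount of entropy can be lost.

\begin{proposition}\label{count}
Assume {\rm(A)} and {\rm(B)}. Suppose that $\var_nG\le v_n$ for all gaps, where $v_n>0$ is nonincreasing and $\sum_nn^{-2}\log(1/v_n)=\infty$. Let $\theta_0,\theta_1$ be immediate costs such that $\theta_1(x,\cdot)$ is injective for each $x\in\BX_0$. Then $\theta_0+s\theta_1$ is regular for almost every $s\in\R$.
\end{proposition}

\begin{proof}
After rescaling $s$, we may assume that $|\theta_1(x,u)-\theta_1(x,u')|\ge1$ for $u\ne u'$. By \eqref{gap}, each gap is then a nonzero constant times $s-F(\pi)$. Here $F$ belongs to a finite family $\cF$ that does not depend on $s$, and $\var_nF\le v_n$.

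For $j\ge0$ put $\lambda_j=\lfloor\log_2(1/v_{2^j})\rfloor$, and for $j\ge1$ put $\Delta_j=\lambda_j-\lambda_{j-1}\ge0$. Since $v$ is monotone, $\sum_j2^{-j}\lambda_j=\infty$. Also $\sum_{j\ge1}2^{-j}(\lambda_j-\lambda_0)=2\sum_{j\ge1}2^{-j}\Delta_j$. Hence
\begin{equation}\label{div}
\sum_{j\ge1}2^{-j}\Delta_j=\infty.
\end{equation}

Let $\cE_s$ be the set $\cE$ for the cost $\theta_0+s\theta_1$. For an interval $Q$, let $\cL_n(Q)$ be the set of prefixes of length $n$ of elements of $\bigcup_{s\in Q}\cE_s$. By shift invariance, $|\cL_{n+m}(Q)|\le|\cL_n(Q)|\,|\cL_m(Q)|$. Let $Q_j=Q_j(s)$ be the half-open dyadic interval of length $2^{-\lambda_j}$ that contains $s$. These intervals are nested. Define
\begin{align*}
A_j(s)&=|\cL_{2^j}(Q_j)|,\\
B_j(s)&=\big|\{w\in\cL_{2^{j+1}}(Q_{j-1}):\ |s-F(w)|\le2^{1-\lambda_j}\text{ for some }F\in\cF\}\big|.
\end{align*}
Then $1\le A_j\le A_{j-1}^2$.

\smallskip
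{\it Step 1. New words come from near ties.} We claim that
\begin{equation}\label{branch}
A_{j+1}\le A_j+2^j|\cD|B_j.
\end{equation}
Let $2^j\le n<2^{j+1}$. Every word in $\cL_{n+1}(Q_j)$ has the form $dw$ with $w\in\cL_n(Q_j)$. Suppose that some $w$ has two such extensions. Then there are $s',s''\in Q_j$ and equilibria $d'\pi'\in\cE_{s'}$, $d''\pi''\in\cE_{s''}$, where $d'\ne d''$ and both $\pi'$ and $\pi''$ begin with $w$. A state at which $d'$ and $d''$ differ gives $F\in\cF$ with
\[
(s'-F(\pi'))(s''-F(\pi''))\le0.
\]
Let $\bar w$ be the prefix of $\pi'$ of length $2^{j+1}$. Both factors are within $2^{1-\lambda_j}$ of $s-F(\bar w)$, so $\bar w$ is counted by $B_j(s)$. Different words $w$ give different words $\bar w$. Hence $|\cL_{n+1}(Q_j)|\le|\cL_n(Q_j)|+|\cD|B_j$. Summing over $n$ and using $Q_{j+1}\subset Q_j$ proves \eqref{branch}.

\smallskip
{\it Step 2. Near ties are rare on average.} Let $Q$ be a dyadic interval of length $2^{-\lambda_{j-1}}$. The function $A_{j-1}$ is constant on $Q$, and $|\cL_{2^{j+1}}(Q)|\le A_{j-1}^4$. Each word is counted by $B_j(s)$ for a set of $s$ of measure at most $4|\cF|2^{-\lambda_j}$. So $Y_j=2^{\Delta_j}B_j/A_{j-1}^4$ has mean at most $4|\cF|$ on $Q$. It follows that $\sum_j2^{-j}Y_j$ is locally integrable. Write $\alpha_j=\log_2A_j$. For almost every $s$ and all large $j$ we have $Y_j\le2^j$, that is,
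\begin{equation}\label{rare}
\log_2B_j\le4\alpha_{j-1}-\Delta_j+j.
\end{equation}

\smallskip
{\it Step 3. Summation over the scales.} Suppose that such an $s$ gives an irregular cost. Then $F(\pi)=s$ for some $\pi\in\cE_s$ and $F\in\cF$. The prefixes of $\pi$ show that $B_j\ge1$ for all $j$. So \eqref{rare} gives $\Delta_j\le4\alpha_{j-1}+j$, and therefore
\[
\alpha_j\le2\alpha_{j-1}\le4\alpha_{j-1}-\tfrac12\Delta_j+\tfrac12j.
\]
Inserting this and \eqref{rare} in \eqref{branch}, we obtain $\alpha_{j+1}\le4\alpha_{j-1}-\frac12\Delta_j+3j$ for large $j$. Equivalently,
\[
\frac{\Delta_j}{2^{j+2}}\le\frac{\alpha_{j-1}}{2^{j-1}}-\frac{\alpha_{j+1}}{2^{j+1}}+\frac{3j}{2^{j+1}}.
\]
Since $\alpha_j\ge0$, the partial sums of the right side are bounded above. This contradicts \eqref{div}.
\end{proof}

We can now state the first main theorem.

\begin{theorem}\label{periodic}
Assume {\rm(A)} and {\rm(B)}, and fix $\e\in[0,\infty]$. If $S(\delta)=\infty$, then every $\theta$ outside a closed null set is regular. For such $\theta$ there are finitely many infinite-horizon $\e$-equilibria and all are periodic. Moreover, there is $N$ such that every $\e$-equilibrium of finite horizon $T\ge N$ agrees with one of them in its first $T-N$ rules.

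The same holds without any condition on $S(\delta)$ if $\BX$ is finite, $\e>0$ and $q^\e>0$ everywhere.
\end{theorem}

\begin{proof}
By Lemma \ref{memory}, Proposition \ref{count} applies with $v_n=C\delta_n^\beta$ in the first case and $v_n=Cr^n$ in the second. The closed set of irregular costs meets every line with direction $\theta_1$ in a null set, so it is null by Fubini's theorem. Now apply Lemma \ref{regular}.
\end{proof}

\begin{remark}
(1) Let $f_k=\delta_kc$ for $k\ge1$ and $f_0=sc$, where $c(x,\cdot)$ is injective for every $x$. If $S(\delta)=\infty$, Proposition \ref{count} gives the conclusion for almost every value of the single present-bias parameter $s$.

(2) The finiteness of $\BX_0$ cannot be dropped. At each state $n\ge1$, let action $+$ lead to $n+1$ and action $-$ to an absorbing state. Take $f_0(n,+)=1$, $f_1(n,+)=-2$ and all other costs zero. The infinite-horizon equilibria are the uncountably many strategies with $d_t(n)=d_{t+1}(n+1)$. This persists under uniformly small changes of $f_0$.
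\end{remark}

\section{Aperiodic Equilibria}\label{sec:ape}

We first construct a threshold recursion that has no periodic solution, and then realize it as an equilibrium condition. We identify $\pm$ with $\pm1$.

\subsection{A Recursion That Computes Its Own Threshold}\label{sec:thr}

Put $N_j=2\cdot3^j$ for $j\ge0$. Fix integers $m_j\ge0$, $j\ge1$, with
\begin{equation}\label{kraft}
m_j\to\infty,\qquad\sum_{j\ge1}m_j3^{-j}\le1.
\end{equation}
Let $\ell_0=0$ and $\ell_j=m_1+\dots+m_j$. An index $l\ge1$ has \emph{level} $j(l)=j$ if $\ell_{j-1}<l\le\ell_j$. For each $l$ of level $j$, choose an odd $r_l\in(0,N_j)$, increasing in $l$ within the level, so that all the classes
\[
C_l=r_l+N_{j(l)}\Z
\]
are disjoint. This is possible because the lower levels leave $3^j(1-\sum_{i<j}m_i3^{-i})\ge m_j$ odd residues modulo $N_j$ unused.

Call a pair of integers $(l,a)$ \emph{admissible} if $0\le a<N_{j(l)}$ and $a\notin C_1\cup\dots\cup C_l$. For each admissible pair fix any positive integers
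\begin{equation}\label{lags}
k_{l,a}\equiv-a,\qquad k'_{l,a}\equiv r_l-a\pmod{N_{j(l)}}.
\end{equation}
Define
\[
e_j=2^{-\ell_j}+\sum_{i>j}N_i2^{-\ell_{i-1}},\qquad\mu_j=\sum_{i\ge j}2^{i-j+1}e_i\qquad(j\ge0).
\]
Since $m_j\to\infty$, these series converge and are dominated by their first terms. Also $\mu_j=2e_j+2\mu_{j+1}$. Therefore
\begin{equation}\label{mu}
\mu_j=O(N_j2^{-\ell_j}),\qquad\mu_j>e_j+\sum_{i>j}\mu_i.
\end{equation}

Let $y=(y_t)_{t\ge1}$ and $z=(z_t)_{t\ge1}$ be sequences of signs with $z_{t+1}=-z_t$. Define the \emph{markers}
\[
M_0(t)=\mathbf 1\{z_t=+\},\qquad M_j(t)=\mathbf 1\{z_t=+,\ y_{t+N_{j-1}}=+,\ y_{t+2N_{j-1}}=-\}\quad(j\ge1).
\]
Define $\rho$ on triples of signs by
\[
\rho(b,b,b')=-b,\qquad\rho(+,-,b')=0,\qquad\rho(-,+,b')=b'.
\]
Finally put
\begin{equation}\label{Phi}
\Phi_t=\sum_{j\ge0}\mu_jM_j(t)\rho(y_{t+N_j},y_{t+2N_j},y_{t+3N_j})
-\sum_{(l,a)}2^{-l}M_{j(l)}(t+k_{l,a})\,y_{t+k'_{l,a}},
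\end{equation}
where the second sum runs over admissible pairs. We call the terms of the first sum \emph{marker terms} and those of the second \emph{digit terms}. The digit terms of level $j$ have total modulus at most $N_j2^{-\ell_{j-1}}$.

\begin{proposition}\label{threshold}
Let $s\in(-1,1)$ not be a dyadic rational. If $y_t(s+\Phi_t)\ge0$ for all $t\ge1$, then $y$ is not eventually periodic.
\end{proposition}

\begin{proof}
Write $s=\sum_{l\ge1}2^{-l}\xi_l$ with $\xi_l=\pm1$. As $s$ is not dyadic, $\sum_{i\ge l}2^{-i}\xi_i$ is nonzero and has the sign $\xi_l$. We construct nested classes $\Gamma_j=\phi_j+N_j\Z$ with the following properties at positive times:
\begin{itemize}
\item[(a$_j$)] $M_j$ is the indicator of $\Gamma_j$;
\item[(b$_j$)] $y_{t+N_j}=y_t$ for $t\in\Gamma_0\setminus\Gamma_j$;
\item[(c$_j$)] $y_t=\xi_l$ for $t\in\phi_j+C_l$ and $l\le\ell_j$.
\end{itemize}
This suffices. Indeed, if $y$ had an eventual period $P$, then every $M_j$ would have the eventual period $2P$, and (a$_j$) would give $N_j\mid2P$ for all $j$.

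For $j=0$, let $\Gamma_0$ be the class on which $z=+$. Suppose that the properties hold up to $j$, and write $N=N_j$.

\smallskip
{\it Step 1. The next marker.} Let $t\in\Gamma_j$. A marker term with index $i<j$ vanishes, because $M_{i+1}(t)=1$ and $\rho(+,-,\cdot)=0$. For $l\le\ell_j$, the only nonzero digit term has $a=0$, and it equals $2^{-l}\xi_l$. Hence
\[
\big|s+\Phi_t-\mu_j\rho(y_{t+N},y_{t+2N},y_{t+3N})\big|\le e_j+\sum_{i>j}\mu_i<\mu_j.
\]
So $y_t=\rho(y_{t+N},y_{t+2N},y_{t+3N})$ whenever the right side is nonzero.

In particular, the triple $W_t=(y_t,y_{t+N},y_{t+2N})$ is not constant for any $t\in\Gamma_j$. Each nonconstant triple matches exactly one of the patterns
\[
(*,+,-),\qquad(-,*,+),\qquad(+,-,*),
\]
where $*$ stands for either sign. By the definition of $\rho$, if $W_{t+N}$ matches one of these patterns, then $W_t$ matches the next one in cyclic order. Thus the first pattern occurs exactly on one class $\Gamma_{j+1}=\phi_{j+1}+3N\Z$ in $\Gamma_j$, and $y$ is constant on each of the other two classes. This proves (b$_{j+1}$). By (b$_j$), the marker $M_{j+1}$ vanishes outside $\Gamma_j$, which proves (a$_{j+1}$). By (b$_{j+1}$), all higher markers vanish outside $\Gamma_{j+1}$. Thus
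\begin{equation}\label{mask}
M_i(t)=1,\quad i\ge j+1\quad\Longrightarrow\quad t\in\Gamma_{j+1}.
\end{equation}

\smallskip
{\it Step 2. The next digits.} Write $\phi=\phi_{j+1}$. Since $\phi\equiv\phi_j$ modulo $N_j$, property (c$_{j+1}$) holds for $l\le\ell_j$. We prove it for $l$ of level $j+1$ by induction on $l$. Let $t\in\phi+C_l$. Then $t\notin\Gamma_0$, so all marker terms vanish.

Consider a digit term $(l',a)$ with $l'\ge l$. If it were nonzero, \eqref{mask} and \eqref{lags} would give $a\equiv t-\phi$ modulo $N_{j+1}$. Then $a\in C_l$, contrary to admissibility.

For $l'<l$, the marker selects the single residue $a\equiv t-\phi$ modulo $N_{j(l')}$. This pair is admissible, since $C_1\cup\dots\cup C_{l'}$ has period $N_{j(l')}$ and does not contain $t-\phi$. The term reads $y$ on $\phi+C_{l'}$, so it equals $2^{-l'}\xi_{l'}$. Therefore
\[
s+\Phi_t=s-\sum_{l'<l}2^{-l'}\xi_{l'}=\sum_{i\ge l}2^{-i}\xi_i,
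\]
and $y_t=\xi_l$.
\end{proof}

\subsection{Reading Future Decisions}\label{sec:probe}

Both of our counterexamples contain the following states. Every decision state has the actions $\pm$, and the transitions described here are deterministic.

\begin{itemize}
\item An absorbing state $\so$ with zero costs.
\item A decision state $\sy$. Action $-$ leads to $\so$. The effect of action $+$ is specified later.
\item A decision state $\sz$, the clock. Action $-$ leads to $\sz$ and action $+$ leads to $\so$.
\item Finitely many \emph{probes}. A probe of $\sw\in\{\sy,\sz\}$ has its own decision states $\sa$ (the entry) and $\sbb$, and two exit states marked $\pm$. At $\sa$, action $+$ leads through a waiting state to exit $+$, and action $-$ leads to $\sbb$. At $\sbb$, action $+$ leads to $\sw$, and action $-$ leads to exit $-$. No exit is $\sy$, $\sz$ or a state of type $\sbb$.
\end{itemize}
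The terminal costs are zero. The only nonzero values of $f_1$ are
\[
f_1(\sy,+)=f_1(\sz,+)=-2,\qquad f_1(\sbb,+)=2\ \text{ for every probe}.
\]
We require $\sum_{k\ge2}\|f_k\|\le1/4$. We consider immediate costs such that, for every probe,
\begin{equation}\label{open}
\theta(\sa,+)-\theta(\sa,-),\quad\theta(\sbb,+)-\theta(\sbb,-),\quad\theta(\sz,-)-\theta(\sz,+)\ \in\ (\tfrac12,\tfrac32).
\end{equation}

\begin{lemma}\label{probe}
In every infinite-horizon equilibrium, $d_{t+1}(\sz)=-d_t(\sz)$. A path that enters a probe of $\sw$ at time $t-2$ is at the exit marked $d_t(\sw)$ at time $t$, and it does not use the pair $(\sbb,+)$.
\end{lemma}

\begin{proof}
The costs $f_k$ with $k\ge2$ change any gap by at most $1/2$. Up to this error, the gap $G_{\sbb,+,-}$ at time $t-1$ equals
\[
\theta(\sbb,+)-\theta(\sbb,-)-2\cdot\mathbf 1\{d_t(\sw)=+\}.
\]
By \eqref{open}, $d_{t-1}(\sbb)=d_t(\sw)$. The same computation at $\sa$ gives $d_{t-2}(\sa)=d_{t-1}(\sbb)$. At $\sz$ it shows that $d_t(\sz)=-$ if and only if $d_{t+1}(\sz)=+$.
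\end{proof}

\subsection{The Countable Model}

Assumption (A) allows only finitely many probes, so a path that passes through one cannot remember which level $j$ it is serving. The next lemma recovers the level from the total elapsed time.

A \emph{test} is one of the functions $\mathbf 1\{y_t=+\}$, $\mathbf 1\{y_t=-\}$, $\mathbf 1\{z_t=+\}$ of $t$. A \emph{chain} consists of tests $\chi_1,\dots,\chi_\kappa$, weights $p_1,\dots,p_\kappa\ge0$ on the positive integers, and a payoff function $\gamma$. Its value at $t$ is
\[
\sum_{n_1,\dots,n_\kappa\ge1}\gamma(n_1+\dots+n_\kappa)\prod_{i=1}^\kappa p_i(n_i)\,\chi_i(t+n_1+\dots+n_i).
\]
We call $n_i$ the $i$th step. The chain is \emph{normalized} if $\sum_np_i(n)\le1$ for every $i$.

\begin{lemma}\label{chains}
Take $k_{l,a}=2N_{j(l)}-a$ and $k'_{l,a}=3N_{j(l)}+r_l-a$. Then $\Phi_t$ is the sum of the values of $K$ normalized chains, where $K$ is an absolute constant. The chains do not depend on $y$, $z$ or $t$. There is $C$ such that each nonzero payoff $\gamma(n)$ satisfies
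\begin{equation}\label{payoff}
n\le4N_j,\qquad|\gamma(n)|\le C^j2^{-\ell_{j-1}}\qquad\text{for some }j\ge1.
\end{equation}
\end{lemma}

\begin{proof}
{\it Step 1. One level.} For $j\ge1$, the $j$th marker term is a sum of eight chains, one for each triple $b$ of signs. The steps are $N_{j-1}$ times $(1,1,1,3,3,1)$, each with weight one. The tests are $y=+$, $y=-$, $y=b_1$, $y=b_2$, $y=b_3$, $z=+$, and the payoff is $\mu_j\rho(b)$. The last test is equivalent to $z_t=+$ because the total lag is even. Likewise, the marker term with $j=0$ is a sum of eight normalized chains with steps $(2,2,2,2)$, which we set aside.

The digit terms of level $j$ form four chains. Their steps are
\[
2N_j-a,\qquad N_{j-1},\qquad N_{j-1},\qquad N_{j-1}+r_l,
\]
with total $n=3N_j+r_l-a$. The tests are $z=+$, $y=+$, $y=-$, $y=b$, where $b=\pm$. In the last step, $l$ runs over level $j$ with weight $2^{\ell_{j-1}-l}$. All other weights are one. In two of the chains, $a$ runs over the residues outside $C_1\cup\dots\cup C_{\ell_j}$, and the payoff is $-b\,2^{-\ell_{j-1}}$. In the other two, $a$ runs over the numbers $r_{l'}$ with $l'$ of level $j$. Such a pair $(l,a)$ is admissible exactly when $r_l<a$, so we use the payoff $-b\,2^{-\ell_{j-1}}\mathbf 1\{n<3N_j\}$.

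We have obtained twelve families of chains indexed by $j\ge1$. Within a family, the tests and the length $\kappa\le6$ are fixed. At level $j$, the weights $p_i^{(j)}$ are at most one and are supported in $[N_j/3,2N_j]$. We may take the payoff $\gamma^{(j)}$ to vanish beyond $4N_j$.

\smallskip
{\it Step 2. Merging the levels.} Cut $[1/3,2]$ into intervals of length at most $1/20$, and split each weight according to the interval that contains $n_i/N_j$. Also split the levels into classes modulo $4$. This gives an absolute number of families. In each of them, the $i$th step at level $j$ lies in $[c_iN_j,(c_i+\frac1{20})N_j]$ for a constant $c_i\in[\frac13,2]$.

Fix such a family, and put $\bar c=\sum_ic_i\le12$ and $R_j=[\bar cN_j,(\bar c+\frac3{10})N_j]$. The intervals $R_j$ of the family are disjoint. Take the $\kappa$ steps from arbitrary levels of the family. We claim that their sum lies in $R_j$ if and only if all these levels equal $j$. The ``if'' part is clear. If some level exceeds $j$, the sum is at least $27N_j$. If none exceeds $j$ and one is smaller, the sum is at most
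\[
\big(\bar c-\tfrac13+\tfrac5{20}+\tfrac2{81}\big)N_j<\bar cN_j.
\]
This proves the claim. Hence the sum of the whole family is the single chain with
\[
p_i=\sum_j\frac{p_i^{(j)}}{4\cdot6^j},\qquad\gamma=\sum_j(4\cdot6^j)^\kappa\,\gamma^{(j)}\mathbf 1_{R_j}.
\]
It is normalized because $\sum_np_i^{(j)}(n)\le2N_j=4\cdot3^j$. The bound \eqref{payoff} follows from \eqref{mu}.
\end{proof}

We now prove the converse of Theorem \ref{periodic}.

\begin{theorem}\label{aperiodic}
There is an absolute constant $B$ with the following property. Let $\delta$ be a discount envelope with $S(\delta)<\infty$, and let $\e\in(0,\infty]$. Then there are a countable model satisfying {\rm(A)} and {\rm(B)} and a nonempty open set $\cO$ of immediate costs such that, for every $\theta\in\cO$ outside countably many hyperplanes, no infinite-horizon $\e$-equilibrium is eventually periodic.

The model has $g_k=0$ and $f_k=\delta'_kc$ for $k\ge1$. Here $c$ is bounded, $\delta'$ is strictly decreasing, and $C^{-1}\delta_{k+2B}\le\delta'_k\le C\delta_k$ for some $C$.
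\end{theorem}

\begin{proof}
{\it Step 1. The number of digits.} Fix an odd integer $B\ge3K+2$. Put
\[
m_j=\big\lceil\log_2(1/\delta_{5BN_{j+1}})\big\rceil+j\quad(j\ge j_0),\qquad m_j=0\quad(j<j_0).
\]
Since $\delta$ is monotone and $S(\delta)<\infty$, the series $\sum_jm_j3^{-j}$ converges. So \eqref{kraft} holds if $j_0$ is large. Let $\gamma_1,\dots,\gamma_K$ be the payoffs from Lemma \ref{chains}. For $j>j_0$ we have $2^{-\ell_{j-1}}\le\delta_{5BN_j}2^{-(j_0+\dots+(j-1))}$. Thus \eqref{payoff} gives
\begin{equation}\label{small}
|\gamma_\nu(n)|=O\big(n^{-2}\delta_{B(n+1)}\big).
\end{equation}

\smallskip
{\it Step 2. The transitions.} We use the states of Section \ref{sec:probe}, with one probe for each test of each chain. Suppose that $+$ is played at $\sy$ at time $\tau$. A chain $\nu\in\{1,\dots,K\}$ is drawn uniformly. Its steps $n_1,n_2,\dots$ are drawn one at a time with the weights of the chain, and any missing mass is sent to $\so$. After $n_i$ is drawn, countdown states bring the path to the $i$th probe at time $\tau+B(n_1+\dots+n_i)-2$. This is a probe of $\sy$ for a test of $y$, and of $\sz$ for a test of $z$. The exit at which the test fails is $\so$. The other exit draws the next step.

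If all tests succeed, with total $n$, the path leaves the last probe at time $\tau+Bn$. It then follows a deterministic line of states to $\so$. On this line, at the times
\[
\tau+Bn+3\nu,\qquad\tau+Bn+3\nu+1,\qquad\tau+Bn+3\nu+2,
\]
it visits three states where $c$ equals $1$, $-2$, $1$. Elsewhere $c$ equals the function $f_1$ of Section \ref{sec:probe}. The three new states are not successors of $\sz$ or of a decision state of a probe, so their costs do not affect the proof of Lemma \ref{probe}. All the added states have a single action, so (A) holds.

\smallskip
{\it Step 3. The discount function.} Let $\bar\delta$ be affine on each interval $[Bn,B(n+1)]$, $n\ge0$, with $\bar\delta_{Bn}=(1+\frac1{n+1})\delta_{B(n+1)}$. On this interval,
\[
\delta_{B(n+2)}\le\bar\delta\le2\delta_{B(n+1)},\qquad\text{and the slope is at most }-\frac{\delta_{B(n+1)}}{B(n+1)(n+2)}.
\]
For $\eta>0$ put $\psi(v)=\e\log(1-\eta v/\e)$, or $\psi(v)=-\eta v$ if $\e=\infty$. On any fixed bounded interval, $\psi$ is strictly decreasing and $|\psi(v)|\le2\eta|v|$ once $\eta$ is small. Set $\delta'_1=1$ and $\delta'_k=\eta_0\bar\delta_k$ for $k\ge2$, except that
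\[
\delta'_k=\eta_0\bar\delta_k-\tfrac12\psi(K\gamma_\nu(n))\qquad\text{if }k=Bn+3\nu+1,\quad n\ge1,\quad1\le\nu\le K.
\]
Choose $\eta_0>0$ with $4\eta_0\sum_k\delta_k\le1/4$. By \eqref{small}, for small $\eta$ each modified value lies strictly between its two neighbors. Then $\delta'$ is strictly decreasing and $\eta_0\delta_{k+2B}\le\delta'_k\le2\eta_0\delta_k$ for $k\ge2$. In particular (B) holds and $\sum_{k\ge2}\|f_k\|\le1/4$.

\smallskip
{\it Step 4. The equilibria.} Let $\cO$ be the set of $\theta$ that satisfy \eqref{open} and
\[
\theta(\sy,-)-\theta(\sy,+)=\psi(-s)\qquad\text{for some }s\in(-1,1).
\]
Take an infinite-horizon equilibrium, and put $y_t=d_{Bt}(\sy)$ and $z_t=d_{Bt}(\sz)$. The sequence $z$ alternates by Lemma \ref{probe}, since $B$ is odd.

Consider the player at $\sy$ at time $Bt$. Action $-$ costs $\theta(\sy,-)$. After action $+$, Lemma \ref{probe} shows that the probes perform the tests correctly, and that the only future costs come from the three states in Step 2. Second differences of $\bar\delta$ vanish inside each interval $[Bn,B(n+1)]$. So the total future cost is $\psi(Z)$, where $Z=K\gamma_\nu(n)$ if all tests succeed and $Z=0$ otherwise. By Lemma \ref{chains}, $\mathbb EZ=\Phi_t$. By the choice of $\psi$, we have $\e\log\mathbb Ee^{\psi(Z)/\e}=\psi(\mathbb EZ)$, and similarly for $\e=\infty$. Hence
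\[
G_{\sy,+,-}=\psi(\Phi_t)-\psi(-s),
\]
and step-optimality gives $y_t(s+\Phi_t)\ge0$. By Proposition \ref{threshold}, the equilibrium is not eventually periodic unless $s$ is dyadic. The dyadic values of $s$ correspond to countably many hyperplanes.
\end{proof}

Theorems \ref{periodic} and \ref{aperiodic} together give the criterion.

\begin{corollary}
For a discount envelope $\delta$ and $\e\in(0,\infty]$, the following are equivalent.

{\rm(1)} $S(\delta)=\infty$.

{\rm(2)} Every model satisfying {\rm(A)} and {\rm(B)} has, for almost every $\theta$, at least one eventually periodic $\e$-equilibrium.

{\rm(3)} Every model satisfying {\rm(A)} and {\rm(B)} has, for almost every $\theta$, finitely many infinite-horizon $\e$-equilibria, all of them periodic.
\end{corollary}

\begin{remark}
For the costs in Theorem \ref{aperiodic}, backward induction never enters a cycle, however ties are broken. Otherwise a subsequence of the resulting finite-horizon equilibria would converge to a periodic equilibrium.
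\end{remark}

\section{The Convergence of $\e$-equilibria on Long Horizons}\label{sec:con}

In this section the costs are fixed and the kernel varies with $\e$.

\smallskip
{\bf Assumption (C).} If the functions $h^\e$ are uniformly bounded and converge pointwise to $h$ as $\e\to0^+$, then $\Lambda^\e(x,u;h^\e)\to\Lambda^0(x,u;h)$ for every $(x,u)$.

\smallskip
For finite $\BX$, this holds when $\e\log q^\e\to-I$. For countable $\BX$, it is the consequence of the large deviation principle stated in \cite[Lemma 4.1]{Mei}.

\begin{theorem}\label{uniform}
Assume {\rm(A)}, {\rm(B)}, {\rm(C)} and $S(\delta)=\infty$. For every $\theta$ outside a closed null set there is $\e_0>0$ such that the following hold for $0<\e<\e_0$.

{\rm(1)} Every $\e$-equilibrium, of any horizon, is a $0$-equilibrium.

{\rm(2)} The infinite-horizon $\e$-equilibria and $0$-equilibria form the same finite set of periodic strategies.

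Moreover, $\sup_{\pi\in\Pi}|J^\e(x;\pi)-J^0(x;\pi)|\to0$ as $\e\to0^+$, for every $x$.
\end{theorem}

\begin{proof}
By (C) and induction on the length, $\Theta^\e_k(\cdot;\pi)\to\Theta^0_k(\cdot;\pi)$ boundedly and pointwise for every finite $\pi$. There are finitely many strategies of length at most $n$. Replacing a longer strategy by its first $n$ rules changes the gaps and $J^\e(x;\cdot)$ by at most $C\delta_n^\beta$, uniformly in $\e$. Hence these functions converge uniformly on $\Pi$. By Theorem \ref{periodic}, every $\theta$ outside a closed null set is regular for $\e=0$. Lemma \ref{regular} completes the proof.
\end{proof}

With slower discounting, the limit problem can robustly have a different long-run behavior from the $\e$-problems, even on a finite state space.

\begin{theorem}\label{nonuniform}
There is a model with finitely many states and actions that satisfies {\rm(C)}, has $q^\e>0$ everywhere, and has $g_k=0$ and $\|f_k\|=O(e^{-k^\alpha})$ for every $\alpha<1/3$, with the following property. For almost every $\theta$ in a nonempty open set:

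{\rm(1)} no infinite-horizon $0$-equilibrium is eventually periodic;

{\rm(2)} for almost every $\e\in(0,\infty)$, all infinite-horizon $\e$-equilibria are periodic, and no $\e$-equilibrium of sufficiently long horizon is a $0$-equilibrium.
\end{theorem}

\begin{proof}
{\it Step 1. A finite automaton.} In Section \ref{sec:thr} take $m_j=\lfloor3^j/(2j^2)\rfloor$, which satisfies \eqref{kraft}. There are at most $N_j^2$ admissible pairs of level $j$. Give them disjoint blocks $(bN_j,(b+3)N_j]$, $b\in\Z$, inside $(N_j^3,N_{j+1}^3]$. Put $k_{l,a}=(b+1)N_j-a$ and $k'_{l,a}=k_{l,a}+N_j+r_l$. Then \eqref{lags} holds, and each digit term uses only lags in its own block. As in Lemma \ref{chains}, the $j$th marker term can be read from lags in $[N_{j-1},10N_{j-1}]$, or in $[2,8]$ if $j=0$.

Each lag lies in at most five of these blocks and intervals, and each term reads at most six signs. So an automaton that knows the current lag can evaluate \eqref{Phi} with bounded memory, by storing the signs already read by unfinished terms and paying each term at its last lag. In other words, there are a finite set $H$, an element $h_1\in H$, and maps $T_k$, $\gamma_k$ on $H\times\{\pm\}^2$ such that
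\[
\Phi_t=\sum_{k\ge1}\gamma_k(h_k,Y_{t+k}),\qquad h_{k+1}=T_k(h_k,Y_{t+k}),\qquad Y_t=(y_t,z_t).
\]
A term of level $j\ge1$ has size $O(N_j2^{-\ell_{j-1}})$ and is paid at a lag at most $27N_j^3$. For large $j$, the number $\ell_{j-1}$ is at least a constant multiple of $N_j/j^2$. Therefore both $\|\gamma_k\|$ and $\bar\gamma_k=\sum_{i>k}\|\gamma_i\|$ are $O(e^{-k^\alpha})$ for every $\alpha<1/3$.

\smallskip
{\it Step 2. The limit model.} We use the states of Section \ref{sec:probe} and specify the \emph{allowed} transitions. After $+$ is played at $\sy$ at time $\tau$, the path runs through rounds $k=1,2,\dots$ and carries a label $h\in H$, initially $h_1$. In round $k$ it enters a probe of $\sz$ at time $\tau+5k-4$. The exits of this probe are entries of probes of $\sy$. At time $\tau+5k$ it therefore reaches a state labelled $(h,Y)$, where $Y$ records the two reports. This state has one action. For every $h'\in H$ it has an allowed transition to an entry state labelled $(h,Y,h')$, which starts the next round with label $h'$. The states do not record $k$, so there are finitely many.

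Take $I=0$ on allowed transitions and $I=5$ on all others. For $k\ge1$, give the entry state $(h,Y,h')$, under either action, the cost
\[
f_{5k+1}=-\eta\gamma_k(h,Y)-2\eta\bar\gamma_k\mathbf 1\{h'\ne T_k(h,Y)\}.
\]
All other costs $f_k$ with $k\ge2$ vanish. Choose $\eta>0$ so small that $\sum_{k\ge2}\|f_k\|\le1/4$. Then $\|\Theta^0_k\|\le9/4$ for $k\ge1$. So the suprema in \eqref{rec} are attained on allowed transitions, and Lemma \ref{probe} applies for $\e=0$.

Let $\theta$ satisfy \eqref{open} and $\theta(\sy,-)-\theta(\sy,+)=\eta s$ with $|s|<1$. Given an infinite-horizon $0$-equilibrium, put $y_t=d_{5t}(\sy)$ and $z_t=d_{5t}(\sz)$. For $\tau=5t$, the reports in round $k$ form $Y_{t+k}$, since the clock has period two. The future cost of action $+$ is the supremum of the total cost over all label sequences. The sequence $(h_k)$ of the automaton gives $-\eta\Phi_t$. A sequence that first deviates in round $k$ loses $2\eta\bar\gamma_k$ there and gains at most $2\eta\bar\gamma_k$ afterwards. So the supremum is $-\eta\Phi_t$, and $y_t(s+\Phi_t)\ge0$. Proposition \ref{threshold} proves (1).

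\smallskip
{\it Step 3. Positive noise.} Put $q^\e(x';x,u)=e^{-I(x';x,u)/\e}/\sum_{x''}e^{-I(x'';x,u)/\e}$. This kernel is positive and satisfies (C). By the last assertion of Theorem \ref{periodic}, for each $\e\in(0,\infty)$ almost every $\theta$ is regular. By Lemma \ref{memory}, the gaps depend continuously on $(\theta,\e)$ in the uniform norm, so the set of irregular pairs with $\e\in(0,\infty)$ is relatively closed. By Fubini's theorem, almost every $\theta$ is regular for almost every $\e$. For such a pair, all infinite-horizon $\e$-equilibria are periodic.

If the $\e$-problem and the limit problem had common equilibria of arbitrarily long horizons, Lemma \ref{closed} would give a common infinite-horizon equilibrium. It would be periodic, contrary to (1).
\end{proof}

\section{Illustrative Examples}\label{sec:exp}

\begin{example}
We have $S(\delta)=\infty$ for exponential and quasi-hyperbolic discounting, for finite mixtures of exponentials, and for $\delta_k=\exp(-k/\log(k+2))$. We have $S(\delta)<\infty$ for the generalized hyperbolic functions $(1+ak)^{-p}$ with $a>0$ and $p>1$, for $\exp(-k^\alpha)$ with $0<\alpha<1$, and for envelopes that equal $\exp(-k/\log^{b}k)$ for large $k$, with $b>1$.

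In these last three cases $\delta_k/\delta_{k+1}$ is bounded. So the discount function $\delta'$ of Theorem \ref{aperiodic} lies between two constant multiples of $\delta$. In the family $\exp(-k^\alpha)$, generic periodicity is guaranteed for $\alpha\ge1$. For $\e\in(0,\infty]$ the guarantee is lost as soon as $\alpha<1$, that is, as soon as the discount rate decreases with the delay.
\end{example}

\begin{example}
One cannot replace ``periodic'' by ``stationary'' in Theorem \ref{periodic}, even for exponential discounting. Consider a normal state and an absorbing crisis state, with $f_k=4^{-k}c$. The crisis costs $13/2$ per period. In the normal state, a safe action costs $1$ and keeps the state normal. A risky action costs $0$ and causes a crisis with probability $e^{-1/\e}$.

Let $\e=0$ and let $\pi$ be infinite. At the crisis state, $\Theta^0_k=\frac{26}3\,4^{-k}$, which is less than the rate $1$ for $k\ge2$. Thus a player fears a crisis only at the next step. At the normal state,
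\[
\Theta^0_1=\sum_{t\ge1}4^{-t}\mathbf 1\{d_t\text{ is safe}\}.
\]
The risky action has the total cost $\max(\Theta_1^0,\frac{13}6-1)=\frac76$. The safe action has the total cost $1+\Theta^0_1$. This is at least $\frac54$ if the next player acts safely, and at most $\frac{13}{12}$ otherwise. So the only infinite-horizon equilibria are the two alternating strategies, and $\theta$ is regular. By Lemma \ref{regular}, the same is true for all nearby $\theta$ and all small $\e>0$.
\end{example}

\section{Concluding Remarks}\label{sec:rem}

For countable MDPs with finitely many decision states and $\e\in(0,\infty]$, the condition $S(\delta)=\infty$ is exactly what a discount envelope must satisfy to guarantee periodic equilibria for almost every immediate cost. Under (C), the same condition makes the small-noise limit generically exact on all horizons at once.

Three questions are not settled here. First, for $\e=0$ we have shown that $S(\delta)=\infty$ is sufficient and that decay like $e^{-k^\alpha}$ with $\alpha<1/3$ is not, but we do not know the exact threshold. Second, the model of Theorem \ref{aperiodic} has infinitely many uncontrolled states, and a weaker condition may suffice when $\BX$ is finite. Third, that theorem adjusts the discount function within its envelope. We do not know whether its conclusion can hold with $f_k=\delta_kc$ for an exactly prescribed hyperbolic $\delta$.

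\end{document}
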